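\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\bN}{\bm{\mathcal N}}
\newcommand{\bH}{\bm H^2}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}

\begin{document}

\begin{center}
\Large\bf Hidden Point Sources in Randomized Neural Network Methods\\ for Partial Differential Equations on Surfaces
\end{center}
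\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
\textbf{Abstract.}
Patchwise randomized neural network methods for the Laplace--Beltrami equation penalize, in $L^2$, the jumps of the solution and of one transversal derivative across interfaces. We determine how the choice of the transversal direction affects the method. The functions that can be approached with vanishing loss are exactly the true solution plus the potentials of point sources, of total strength zero, at the vertices where an explicit angle condition fails. For the parametric normal derivative used by Sun and Wang, these spurious potentials form a space of dimension at least seven on every conforming quadrilateral atlas of a topological sphere. They also affect the least-squares solution itself. With $M$ random $\tanh$ features per patch and coefficient radius $e^{\sqrt M}$, the residual is amplified by at most $M^{1/2+o(1)}$, and the method converges if the solution is of class $H^s$, $s>3$, in the charts. Both exponents are sharp. For each $s\in(2,3)$, a $C^s$-small reparametrization inside one patch makes the exact minimizers converge almost surely to an explicit wrong function, for all smooth data outside a proper subspace of finite codimension.
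\end{quote}

\section{Introduction}

Elliptic equations on closed surfaces are commonly discretized by surface finite elements (\cite{DE}) or on a few parametrized patches, as on the cubed sphere (\cite{RIP}). Sun and Wang (\cite{SW1}) combined the second idea with randomized neural networks (RaNNs). Each patch carries its own network with frozen random hidden parameters. The output weights minimize the residual of the equation together with the $L^2$ norms of two interface mismatches. One compares values. The other compares derivatives in the direction normal to the side of the \emph{parameter domain}, a direction that is in general oblique to the interface on the surface. When both mismatches vanish, the direction is irrelevant (\cite[Remark~3.1]{SW1}). We ask whether it remains irrelevant when they are merely small.

It is well known that $L^2$ penalties weaken stability. For Dirichlet problems on smooth domains they control the error in $H^{1/2}$ rather than $H^2$ (\cite{BS,ZMM}), which has motivated stronger discrete trace norms (\cite{BDPS}). RaNN error estimates for Euclidean interface problems are given in \cite{HW}. On surfaces, the convergence theorem of \cite{SW1} is conditional on an inverse estimate for the interface traces (Assumption~3.10 there). In later work, Sun and Wang replace the parametric normal by the intrinsic conormal and prove by duality that the new loss controls the $L^2$ error unconditionally (\cite[Theorem~3.1]{SW2}). This is the closest earlier result. It does not cover oblique directions, and it does not say whether the replacement is necessary.

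Minimizing sequences of residual losses can select a wrong limit for nonlinear first-order equations (\cite{ETO}), and re-entrant corners cause wrong solutions in splitting methods for plates (\cite{NS}). Here the equation is linear, the surface is smooth, and the corners belong only to the discretization. The underlying mechanism is related to the classical corner terms of oblique derivative problems in polygons (\cite[Chapter~4]{Gr}) and to oblique reflection in a wedge (\cite{VW}).

In this work we allow arbitrary transversal directions. We call a vertex \emph{balanced} if the chosen directions make the same oriented angle with all edges that meet there. We prove the following.
\begin{enumerate}
\item The loss controls the error modulo point sources at the unbalanced vertices, and all such sources of total strength zero can be hidden from it. It is stable if and only if at most one vertex is unbalanced (Theorems~\ref{thm:stab} and~\ref{thm:limits}). The conormal loss is a special case.
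\item For the loss of \cite{SW1}, every conforming quadrilateral atlas of a topological sphere has at least eight unbalanced vertices (Theorem~\ref{thm:top}).
\item For coefficient-bounded networks of width $M$, the sharp amplification factor is $M^{1/2+o(1)}$. Hence the method converges above regularity $H^3$, with no inverse assumption (Theorem~\ref{thm:conv}).
\item Below $H^3$, the exact least-squares solutions can converge to a wrong limit for generic smooth data (Theorem~\ref{thm:wrong}). With unequal widths, a wrong limit occurs even on the standard cubed sphere (Theorem~\ref{thm:screen}).
\end{enumerate}

Section~\ref{sec:rann} provides the approximation properties of random features. Section~\ref{sec:loss} analyzes the loss, and Section~\ref{sec:min} its minimizers. Section~\ref{sec:ex} works out examples, and Section~\ref{sec:sum} records what remains open.

\section{Randomized Neural Networks}\label{sec:rann}

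Let $D=(-1,1)^2$ and $\psi_\theta(\xi)=\tanh(w\cdot\xi+b)$ for $\theta=(w,b)\in\R^3$. Draw $\theta_1,\theta_2,\dots$ independently from a fixed, absolutely continuous law with bounded support $\Theta$. At fixed bandwidth this includes both sampling rules of \cite{SW1}. For $0<R\le\infty$, set
\[
\cN_{M,R}:=\Big\{\sum_{m=1}^M c_m\psi_{\theta_m}:\ \sum_m|c_m|\le R\Big\},\qquad R_M:=e^{\sqrt M}.
\]
Positive constants $c,C$ do not depend on the widths or on the scale $\varepsilon$ used below. Almost sure bounds are asserted for all sufficiently large $M$.

\step{Classical tools.}
Let $\mathbb Q_n$ be the polynomials of degree at most $n$ in each variable. For $P\in\mathbb Q_n$, $n\ge1$, the Markov and Nikolskii inequalities (\cite{DL}) give
\begin{equation}\label{eq:markov}
\|P\|_{C^m(\overline D)}\le C_mn^{2m}\|P\|_\infty,\qquad \|P\|_\infty\le Cn^2\|P\|_{L^2(D)}.
\end{equation}
A function in $H^s(D)$, $s\ge2$, has $H^2$-distance $O(n^{2-s})$ from $\mathbb Q_n$ (\cite{BSu}). A bounded holomorphic function on a complex neighborhood of a cube has geometrically decaying Chebyshev coefficients. In particular, the Chebyshev truncation $T_n$ onto $\mathbb Q_n$ satisfies
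\begin{equation}\label{eq:cheb}
\|\psi_\theta-T_n\psi_\theta\|_{C^2(\overline D)}\le Ce^{-c_0n},\qquad\theta\in\Theta.
\end{equation}
We also use two further results.
\begin{itemize}
\item[(A)] (\cite{BEHW}) Consider the sets $\{g>t\}$, where $t$ is fixed and $g$ ranges over a space of measurable functions of dimension less than $d$. They have VC dimension at most $d$. If $M\ge\max\{d,32\}$, then $M$ independent samples meet every such set of probability greater than $1/4$, except with probability at most $2(2eM/d)^d2^{-M/8}$.
\item[(B)] (\cite{Ve}, \cite[Theorem~4]{AEWZ}) Suppose $|\partial^\alpha F|\le A^{|\alpha|+1}|\alpha|!$ for all $\alpha$ on the double of a ball $B$, and $|F|\le t$ on a subset of $B$ of measure at least $c>0$. Then $|F|\le Ct^{c'}$ on $B$, where $C,c'>0$ depend only on $A,B,c$.
\end{itemize}

The next lemma shows that random features reproduce polynomials. Related approximation theorems appear in \cite{FW,MY}. We give a proof because we need a fixed sampling law and a coefficient bound. The use of derivatives in the weights to generate monomials is classical (\cite{Mh}).

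\begin{lemma}[Reproduction of polynomials]\label{lem:poly}
There is $c>0$ such that, almost surely, for all large $M$ and all $P\in\mathbb Q_n$ with $n\le c\sqrt M$ and $\|P\|_\infty\le1$,
\[
\dist_{H^2(D)}\big(P,\cN_{M,\sqrt{R_M}}\big)\le e^{-c\sqrt M}.
\]
\end{lemma}

\begin{proof}
Let $\ell$ be a functional on $H^2(D)$ of norm at most one, and put $F(\theta)=\ell(\psi_\theta)$. For a small $c_1>0$ set $k=\lfloor c_1\sqrt M\rfloor$ and $t=e^{-c_2\sqrt M}$, where $c_2=\min\{c_0c_1/2,1/4\}$. In Steps 1 and 2 we assume $\max_{m\le M}|F(\theta_m)|\le t$.

\step{Step 1: from the samples to a set of positive measure.}
The function $F_k(\theta)=\ell(T_k\psi_\theta)$ lies in a space of dimension at most $(k+1)^2$ that does not depend on $\ell$. By \eqref{eq:cheb}, $|F-F_k|\le t$ on $\Theta$ for large $M$. Hence the sets $\{\pm F_k>2t\}$ contain no sample. If $c_1$ is small, the failure probabilities in (A) are summable in $M$. So, almost surely, for large $M$ and all such $\ell$, we have $|F|\le3t$ on a subset of $\Theta$ of probability at least $1/2$. By absolute continuity, its Lebesgue measure is bounded below.

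\step{Step 2: from this set to polynomials.}
The map $\theta\mapsto\psi_\theta\in H^2(D)$ is holomorphic for $|\operatorname{Im}\theta|_1<1$. Thus (B) applies uniformly in $\ell$, on a ball containing $\Theta$ and $[-1,1]^3$, and gives $|F|\le Ct^{2c_3}$ there for some $c_3>0$. The Chebyshev coefficients of $F$ on $[-1,1]^3$ are bounded by $Ct^{2c_3}$ and also decay geometrically. Using the geometric mean of the two bounds, we obtain $|F|\le Ct^{c_3}$ on a fixed complex polydisc about $0$. Now
\[
\partial_w^\alpha\partial_b^jF(0)=\tanh^{(|\alpha|+j)}(0)\,\ell(\xi^\alpha),\qquad
|\tanh^{(m)}(0)|\ge m!\,(2/\pi)^m\quad(m\text{ odd}).
\]
Choose $j\in\{0,1\}$ with $|\alpha|+j$ odd. Cauchy's estimate yields $|\ell(\xi^\alpha)|\le C^{|\alpha|+1}t^{c_3}$. The absolute values of the monomial coefficients of $P$ sum to at most $C^{n+1}$. Therefore $|\ell(P)|\le e^{-c\sqrt M}$ if $c$ is small enough.

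\step{Step 3: duality.}
The distance in the statement equals
\[
\sup_{\|\ell\|\le1}\Big(\ell(P)-\sqrt{R_M}\max_{m\le M}|\ell(\psi_{\theta_m})|\Big).
\]
If the maximum is at most $t$, Step~2 applies. Otherwise the expression is at most $CM^2-e^{\sqrt M/4}<0$, by \eqref{eq:markov}.
\end{proof}

Polynomials of degree $\sqrt M$ resolve the scale $M^{-1}$ at the corners of $D$. Part (b) below transfers this property to the networks.

\begin{lemma}[Sobolev functions and corner layers]\label{lem:approx}
On the event of Lemma~\ref{lem:poly}, the error $E_M(F):=\dist_{H^2(D)}(F,\cN_{M,R_M/2})$ has the following properties.
\begin{itemize}
\item[(a)] $E_M(F)\to0$ for $F\in H^2(D)$, and $E_M(F)=O(M^{-(s-2)/2})$ for $F\in H^s(D)$, $s>2$.
\item[(b)] Let $d(\xi)$ be the distance to the nearest corner. Suppose $|\nabla^mF_\varepsilon|\le C_m\varepsilon^{-1}(\varepsilon+d)^{-m}$ on $\overline D$ for all $m\ge0$. If $\varepsilon=M^{-\beta}$ with $0<\beta<1$, then $E_M(F_\varepsilon)=O(M^{-L})$ for every $L$.
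\end{itemize}
\end{lemma}

\begin{proof}
Let $n=\lfloor c\sqrt M\rfloor$. For (a), apply Lemma~\ref{lem:poly} to the best approximations from $\mathbb Q_n$, which are bounded in $H^2(D)\subset C(\overline D)$.

For (b), consider $F_\varepsilon(\cos t_1,\cos t_2)$. In its $m$-th derivative with respect to $t_i$, a term containing $j$ derivatives of $F_\varepsilon$ has at least $2j-m$ factors $\sin t_i$. Since $\sin^2t_i\le2d$, this derivative is bounded by $C_m\varepsilon^{-1-m/2}$. The Chebyshev coefficient with index $k\ne0$ is therefore at most $C_m\varepsilon^{-1}(\sqrt\varepsilon|k|)^{-m}$. By \eqref{eq:markov}, for $m>6$,
\[
\|F_\varepsilon-T_nF_\varepsilon\|_{C^2(\overline D)}\le C_m\varepsilon^{-1}n^6(\sqrt\varepsilon\,n)^{-m}.
\]
Since $\sqrt\varepsilon\,n\ge cM^{(1-\beta)/2}$, this is $O(M^{-L})$ for large $m$. Finally, $\|T_nF_\varepsilon\|_\infty\le CM$, so Lemma~\ref{lem:poly} applies after scaling.
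\end{proof}

\section{Theoretical analysis of the interface loss}\label{sec:loss}

\subsection{The parametrization-based formulation}

\noindent\textbf{Geometric setting.}
Let $\Gamma\subset\R^3$ be a closed, connected, oriented $C^\infty$ surface. An \emph{atlas} consists of $C^2$ embeddings $X_i:\overline D\to\Gamma$, $i=1,\dots,J$, which are $C^\infty$ near $\partial D$. We require it to be conforming: the patches $\Gamma_i=X_i(\overline D)$ are the faces of a cell decomposition of $\Gamma$ whose edges and vertices are the images of the sides and corners of $D$. The atlas is \emph{smooth} if every $X_i$ is $C^\infty$.

Let $\Pi$ subtract the mean over $\Gamma$, and let $\|\cdot\|$ be the norm of $L^2(\Gamma)$. For $f\in L^2(\Gamma)$ of mean zero, $u^*\in H^2(\Gamma)$ denotes the mean-zero solution of $-\Delta_\Gamma u^*=f$.

\step{Loss and trial class.}
Let $\bH=\prod_iH^2(\Gamma_i)$. On an edge $e$ with unit tangent $\tau$, let $\mu$ be the unit conormal pointing to the left, and let $[v]$ be the left trace minus the right trace. Fix a smooth \emph{matching field} along the closed edge,
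\begin{equation}\label{eq:field}
V_e=\lambda_e(\mu+\kappa_e\tau),\qquad\lambda_e\ne0.
\end{equation}
The function $\kappa_e$ does not depend on the orientation of $e$. For fixed $\eta>0$, define
\begin{equation}\label{eq:loss}
\cJ(v):=\sum_{i=1}^J\|(\Delta_\Gamma v+f)\circ X_i\|_{L^2(D)}^2
+\eta\sum_e\Big(\|[v]\|_{L^2(e)}^2+\|[V_ev]\|_{L^2(e)}^2\Big),
\end{equation}
where the edge norms may carry fixed smooth positive weights. The population loss of \cite{SW1} corresponds to the \emph{parametric rule}
\begin{equation}\label{eq:par}
V_e=DX_{i(e)}\,\nu,\qquad i(e)=\min\{i,j\}\quad\text{for }e\subset\Gamma_i\cap\Gamma_j,
\end{equation}
where $\nu$ is the Euclidean normal to the side of $D$. The loss of \cite{SW2} corresponds to $\kappa_e\equiv0$. We write $\tn v^2$ for the loss with $f=0$. Then $\cJ(v)=\tn{v-u^*}^2$ and, by the trace theorem, $\tn v\le C\|v\|_{\bH}$.

Each patch has its own sequence of features. For $\bm M=(M_1,\dots,M_J)$, let $\bN_{\bm M,R}$ consist of all $v$ with $v\circ X_i\in\cN_{M_i,R}$. The least-squares solution $u_{\bm M}$ is a minimizer of $\cJ$ over $\Pi\bN_{\bm M,R}$. For equal widths we write $\bN_{M,R}$ and $u_M$. Collocation is discussed in Remark~\ref{rem:coll}.

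\step{Vertex functionals.}
At a vertex $p$, list the edges $e_1,\dots,e_d$ counterclockwise, with indices modulo $d$. Let $v^{(k)}$ be the restriction of $v$ to the patch between $e_k$ and $e_{k+1}$, and set
\begin{equation}\label{eq:q}
q_p(v):=-\sum_{k=1}^d\kappa_{e_k}(p)\big(v^{(k)}-v^{(k-1)}\big)(p)
=\sum_{k=1}^d\big(\kappa_{e_{k+1}}(p)-\kappa_{e_k}(p)\big)v^{(k)}(p).
\end{equation}
The vertex is \emph{balanced} if all $\kappa_{e_k}(p)$ are equal, that is, if $q_p\equiv0$. Let $\cU$ be the set of unbalanced vertices. Let $G_p$ be the mean-zero Green function, $-\Delta_\Gamma G_p=\delta_p-|\Gamma|^{-1}$, and define
\[
\cK:=\Big\{\sum_{p\in\cU}a_pG_p:\ \sum_{p\in\cU}a_p=0\Big\},\qquad\dim\cK=\max\{|\cU|-1,0\}.
\]
The \emph{poles} of $K\in\cK$ are the vertices with $a_p\ne0$. Away from them $K$ is harmonic. By unique continuation, an element of $\cK$ that is constant on an open set is zero.

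\subsection{Stability modulo point sources}

We first show that $q_p(v)$ acts as the strength of a point source at $p$.

\begin{lemma}[Green identity with vertex terms]\label{lem:green}
For $v\in\bH$ and $\varphi\in C^\infty(\Gamma)$,
\begin{align}
-\int_\Gamma v\,\Delta_\Gamma\varphi-\sum_{p\in\cU}q_p(v)\varphi(p)
={}&-\sum_i\int_{\Gamma_i}\varphi\,\Delta_\Gamma v\nonumber\\
&+\sum_e\int_e\Big([v]\big(\partial_\mu\varphi-\partial_\tau(\kappa_e\varphi)\big)-\lambda_e^{-1}[V_ev]\varphi\Big).\label{eq:green}
\end{align}
\end{lemma}

\begin{proof}
All terms are continuous on $\bH$, so we may take $v$ smooth on each closed patch. Green's formula on the patches produces the edge terms $\int_e([v]\partial_\mu\varphi-[\partial_\mu v]\varphi)$. By \eqref{eq:field},
\[
[\partial_\mu v]=\lambda_e^{-1}[V_ev]-\kappa_e\partial_\tau[v].
\]
Integrate $\int_e\kappa_e\varphi\,\partial_\tau[v]$ by parts. If $e$ is oriented away from its endpoint $p$, the contribution of $p$ is $-\kappa_e(p)[v](p)\varphi(p)$. Reversing the orientation does not change its value. These contributions sum to $q_p(v)\varphi(p)$.
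\end{proof}

The next proof applies the standard duality argument, used for $\kappa_e\equiv0$ in \cite{SW2}, to \eqref{eq:green}.

\begin{theorem}[Stability modulo $\cK$]\label{thm:stab}
There is a linear map $\cP:\bH\to\cK$ with $\|\cP v\|\le C\sum_p|q_p(v)|$ such that, for $0\le\sigma<1/2$ and open $D'\Subset D$,
\begin{equation}\label{eq:stab}
\|\Pi v-\cP v\|_{H^\sigma(\Gamma)}+\sum_i\|(\Pi v-\cP v)\circ X_i\|_{H^2(D')}\le C_{\sigma,D'}\tn v .
\end{equation}
\end{theorem}

\begin{proof}
For $g\in C^\infty(\Gamma)$, let $\varphi$ be the mean-zero solution of $-\Delta_\Gamma\varphi=\Pi g$. Then $\varphi(p)=\int_\Gamma G_pg$, and the left side of \eqref{eq:green} equals $\int_\Gamma(\Pi v-\sum_pq_p(v)G_p)g$. Since $2-\sigma>3/2$, the trace theorem and elliptic regularity bound the right side by
\[
C\tn v\,\|\varphi\|_{H^{2-\sigma}(\Gamma)}\le C\tn v\,\|g\|_{H^{-\sigma}(\Gamma)}.
\]
Hence $\|\Pi v-\sum_pq_p(v)G_p\|_{H^\sigma(\Gamma)}\le C\tn v$. The choice $\varphi=1$ in \eqref{eq:green} gives $|\sum_pq_p(v)|\le C\tn v$. Let $\bar q$ be the average of $q_p(v)$ over $\cU$, and set $\cP v=\sum_{p\in\cU}(q_p(v)-\bar q)G_p$, with $\cP=0$ if $\cU$ is empty. As $G_p\in H^\sigma(\Gamma)$, the first term in \eqref{eq:stab} is bounded as claimed. Inside each patch, $\Delta_\Gamma(\Pi v-\cP v)=\Delta_\Gamma v$, so interior regularity bounds the second term.
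\end{proof}

If $\tn v=0$, all jumps vanish, so $q_p(v)=0$ and $v$ is constant. In particular, $u_{\bm M}$ is unique.

\subsection{Construction of hidden sources}

The functional $q_p$ involves point values of the jumps, whereas the loss measures their $L^2$ norms. We exploit this with jumps of height about one on arcs of length about $\varepsilon$. The other two residuals can be made to vanish exactly.

\begin{lemma}[Hidden sources]\label{lem:hidden}
Let $K\in\cK$. For all small $\varepsilon>0$ there is a function $K_\varepsilon$, smooth on each closed patch, with the following properties.
\begin{itemize}
\item[(i)] $\Delta_\Gamma K_\varepsilon=0$ on every patch, $[V_eK_\varepsilon]=0$ on every edge, and $\tn{K_\varepsilon}^2\le C\varepsilon$.
\item[(ii)] $\|K_\varepsilon-K\|^2\le C\varepsilon$, and $\|K_\varepsilon-K\|_{C^2(S)}=O(\varepsilon)$ on every compact set $S$ containing no pole of $K$.
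\item[(iii)] On every patch, $|\nabla^mK_\varepsilon|\le C_m\varepsilon^{-1}(\varepsilon+d)^{-m}$ for all $m\ge0$, where $d$ is the distance to the vertices.
\end{itemize}
\end{lemma}

\begin{proof}
Write $K=\sum_pa_pG_p$. All sums below run over its poles.

\step{Step 1: a corner profile.}
At a pole $p$, choose a patch whose coefficient in the last sum of \eqref{eq:q} is nonzero. Translate and reflect its coordinates so that $p$ is the origin and the patch is locally $\{x_1,x_2\ge0\}$. Up to nonzero factors, the matching fields are $\partial_2+b_1(x_1)\partial_1$ on $\{x_2=0\}$ and $\partial_1+b_2(x_2)\partial_2$ on $\{x_1=0\}$, with smooth $b_1,b_2$. Take a smooth $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. With $y=x/\varepsilon$, define
\[
Z_p=\chi(y_1)\chi(y_2)-b_1(x_1)\chi'(y_1)\,y_2\chi(y_2)-b_2(x_2)\chi'(y_2)\,y_1\chi(y_1)
\]
on this patch, and $Z_p=0$ on the others. On $\{x_2=0\}$ we have $\partial_1Z_p=\chi'(y_1)/\varepsilon$ and $\partial_2Z_p=-b_1\chi'(y_1)/\varepsilon$. The other side is symmetric, so $[V_eZ_p]=0$ on all edges. Moreover, $Z_p=1$ on $[0,\varepsilon]^2$, its support lies in $[0,2\varepsilon]^2$, and $|\nabla^mZ_p|\le C_m\varepsilon^{-m}$.

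\step{Step 2: removal of the interior residual.}
Let $\rho_p$ be the patchwise Laplacian of $Z_p$, and $m_p=\int_\Gamma\rho_p$. Then $|\rho_p|\le C\varepsilon^{-2}$, and $\rho_p$ is supported where $c\varepsilon\le\dist(\cdot,p)\le C\varepsilon$. Taking $\varphi=1$ in \eqref{eq:green} gives
\[
m_p=q_p(Z_p)+O(\varepsilon),
\]
where $q_p(Z_p)\ne0$ does not depend on $\varepsilon$. Since $\sum_pa_p=0$, there is a mean-zero $W\in H^2(\Gamma)$ with $-\Delta_\Gamma W=\sum_p(a_p/m_p)\rho_p$. Set
\[
K_\varepsilon:=W+\sum_p\frac{a_p}{m_p}Z_p .
\]
This function is harmonic on each patch. Neither $W$ nor its gradient jumps, and $[Z_p]$ is bounded and supported on arcs of length $O(\varepsilon)$. This proves (i).

\step{Step 3: convergence.}
We have $\|Z_p\|\le C\varepsilon$, $\|\rho_p\|_{L^1}\le C$, and
\[
W-K=\sum_p\frac{a_p}{m_p}\int_\Gamma(G_z-G_p)\rho_p(z)\,\mathrm ds(z).
\]
By duality and the embedding $H^2(\Gamma)\subset C^{0,1/2}(\Gamma)$, $\|G_z-G_p\|\le C\dist(z,p)^{1/2}$. The Green function is also smooth off the diagonal. These two facts give (ii).

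\step{Step 4: derivative bounds.}
It suffices to treat $W$, for which $\|W\|_\infty\le C\|W\|_{H^2(\Gamma)}\le C\varepsilon^{-1}$. Enlarge the annuli of Step~2 by a factor of two on both sides. Around any point outside them, $W$ is harmonic on a ball of radius $c(\varepsilon+d)$, and interior estimates give (iii).

Cover the enlarged annuli by balls of radius comparable to $\varepsilon$ whose doubles contain no vertex, and either meet no edge or are centered on the only edge they meet. Flatten that edge and rescale by $\varepsilon$. Then $W$ solves a uniformly elliptic equation whose coefficients are bounded in every $C^m$, and whose right side is bounded in every $C^m$ on each side of a line. All bounds are uniform in $\varepsilon$. Local transmission regularity (\cite[Theorem~4.20]{Mc}) controls the piecewise $H^{m+2}$ norm on a smaller ball by the piecewise $H^m$ norm of the right side and the $H^1$ norm of the solution. By Caccioppoli's inequality the latter is at most $C(1+\|W\|_\infty)$. Sobolev embedding and scaling back prove (iii).
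\end{proof}

\begin{theorem}[Limits with vanishing loss]\label{thm:limits}
The set of $L^2(\Gamma)$ limits of sequences $\Pi v_n$ with $v_n\in\bH$ and $\cJ(v_n)\to0$ is exactly
\[
u^*+\cK .
\]
Almost surely, every element of this set is such a limit of networks $v_M\in\bN_{M,R_M}$. The estimate $\|\Pi v-u^*\|\le C\cJ(v)^{1/2}$ holds on $\bH$ if and only if $|\cU|\le1$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:stab}, applied to $v_n-u^*$, shows that every limit lies in $u^*+\cK$. Conversely, by Lemma~\ref{lem:hidden}, $\cJ(u^*+K_\varepsilon)\to0$ and $\Pi(u^*+K_\varepsilon)\to u^*+K$. Lemma~\ref{lem:approx}(a) and a diagonal choice replace these functions by networks. Finally, $\cK=\{0\}$ exactly when $|\cU|\le1$, and in that case \eqref{eq:stab} gives the stated estimate.
\end{proof}

\begin{remark}[Restoring stability]\label{rem:fix}
Since $q_p(u^*)=0$, Theorem~\ref{thm:stab} gives, for all matching fields,
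\[
c\|\Pi v-u^*\|^2\le\cJ(v)+\sum_{p\in\cU}q_p(v)^2\le C\|v-u^*\|_{\bH}^2 .
\]
Thus one extra least-squares row per unbalanced vertex restores stability. With $R=\infty$, the minimizers of the augmented loss converge almost surely to $u^*$ for every $f\in L^2(\Gamma)$ as $\min_iM_i\to\infty$. If $|\cU|\le1$, the same holds for $\cJ$ itself.
\end{remark}

\subsection{A topological obstruction}

Under the parametric rule, no choice of charts or numbering makes the loss stable on a sphere.

\begin{theorem}[Atlases of a sphere]\label{thm:top}
Under the rule \eqref{eq:par}, every vertex with three edges is unbalanced. If $\Gamma$ is homeomorphic to a sphere, then $\dim\cK\ge7$.
\end{theorem}

\begin{proof}
The charts are immersions up to the corners, so all patch angles lie in $(0,\pi)$. Hence each vertex $p$ has degree $d_p\ge3$. At $p$, the vector $V_e$ is tangent to the other side of the patch $i(e)$. If this patch has angle $\vartheta$ at $p$, then
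\begin{equation}\label{eq:cot}
\kappa_e(p)=\pm\cot\vartheta,
\end{equation}
with the plus sign when the patch follows $e$ counterclockwise.

Suppose that $p$ is balanced and lies on exactly three patches $i<j<k$. Patch $i$ supplies the field on both of its edges, so $\cot\vartheta_i=-\cot\vartheta_i$. Thus $\vartheta_i=\pi/2$ and all three values $\kappa_e(p)$ vanish. Patch $j$ supplies the third field, so $\vartheta_j=\pi/2$. Then $\vartheta_k=\pi$, a contradiction.

The decomposition has $2J$ edges, so $\sum_pd_p=4J$. On a sphere, Euler's formula gives $J+2$ vertices. Therefore $\sum_p(4-d_p)=8$, and at least eight vertices have degree three.
\end{proof}

\section{Convergence and non-convergence of the RaNN method}\label{sec:min}

Theorem~\ref{thm:limits} lists the possible limits of $u_M$ but does not say which one is selected. We show that this is decided by a comparison of two rates. Hiding a source costs about $M^{-1}$ in the loss, while approximating an $H^s$ function costs about $M^{-(s-2)}$.

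\subsection{The sharp amplification factor}

\begin{lemma}[Comparison networks]\label{lem:comp}
Let $f$ be smooth, $K\in\cK$ and $0<\beta<1$. Suppose $(u^*+K)\circ X_i\in H^{2+\beta}_{\rm loc}(D)$ for all $i$. On the event that Lemma~\ref{lem:poly} holds for every patch, there are $v_M\in\bN_{M,R_M}$ with
\[
\cJ(v_M)+\|\Pi v_M-u^*-K\|^2\le CM^{-\beta}.
\]
\end{lemma}

\begin{proof}
Let $\varepsilon=M^{-\beta}$. Choose $\chi\in C_c^\infty(D)$ equal to one near a compact set outside which all charts are smooth. Define $F\in\bH$ by
\[
F\circ X_i=(1-\chi)\,(u^*+K_\varepsilon)\circ X_i+\chi\,(u^*+K)\circ X_i .
\]
By Lemma~\ref{lem:hidden}(ii), $\|F-u^*-K_\varepsilon\|_{\bH}\le C\varepsilon$. Parts (i) and (ii) of that lemma then give $\cJ(F)+\|F-u^*-K\|^2\le C\varepsilon$. By part (iii), Lemma~\ref{lem:approx}(b) applies to the first summand. Lemma~\ref{lem:approx}(a) applies to the second, which does not depend on $M$. Adding the two networks gives $v_M\in\bN_{M,R_M}$ with $\|v_M-F\|_{\bH}^2\le CM^{-\beta}$.
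\end{proof}

\begin{theorem}[Convergence above $H^3$]\label{thm:conv}
Let $\delta,L>0$. For any atlas and matching fields, all large $M$ and all $v\in\bN_{M,R_M}$,
\begin{equation}\label{eq:amp}
\|\Pi v-u^*\|\le CM^{1/2+\delta}\cJ(v)^{1/2}+CM^{-L}(1+\|u^*\|).
\end{equation}
For a smooth atlas with $|\cU|\ge2$, almost surely the exponent $1/2$ cannot be lowered. If $u^*\circ X_i\in H^s(D)$ for all $i$, with $s>3$, then the least-squares solutions with $R=R_M$ almost surely satisfy
\[
\|u_M-u^*\|\le CM^{-(s-3)/2+\delta}.
\]
\end{theorem}

\begin{proof}
\textbf{Step 1: point values of the jumps.}
Put $n=\lceil2\sqrt M/c_0\rceil$ and $A=1+\|\Pi v\|$. By \eqref{eq:cheb}, the polynomial $P_i=T_n((\Pi v)\circ X_i)$ is within $Ce^{-\sqrt M}$ of $(\Pi v)\circ X_i$ in $C^2(\overline D)$. By \eqref{eq:markov}, $\|P_i\|_{C^m}\le C_mM^{m+1}A$. The charts are smooth along the edges, so the same bound holds for the jump $g$ of these polynomials on an edge, parametrized by arc length from an endpoint. Taylor's formula and the equivalence of norms on polynomials of degree less than $m$ give
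\[
|g(0)|\le C_m\big(h^{-1/2}\|g\|_{L^2(0,h)}+h^m\|g^{(m)}\|_\infty\big).
\]
Take $h=M^{-1-2\delta}$ and $2\delta m\ge L+1$. By \eqref{eq:q},
\[
|q_p(v)|\le CM^{1/2+\delta}\cJ(v)^{1/2}+CM^{-L}A .
\]

\step{Step 2: conclusion.}
Theorem~\ref{thm:stab} gives $\|\Pi v-u^*\|\le C\cJ(v)^{1/2}+C\sum_p|q_p(v)|$. Insert Step~1, use $A\le1+\|u^*\|+\|\Pi v-u^*\|$, and absorb the last term. This proves \eqref{eq:amp}. For a smooth atlas, Lemma~\ref{lem:comp} applies with $f=0$, $K\ne0$ and every $\beta<1$, which excludes smaller exponents. Finally, Lemma~\ref{lem:approx}(a) gives $\cJ(u_M)\le CM^{-(s-2)}$, and \eqref{eq:amp} yields the rate.
\end{proof}

\subsection{A wrong limit for equal widths}

Start from a smooth atlas with $r:=\dim\cK\ge1$, and write $\widetilde H=H\circ X_1$. We will make $X_1$ slightly rough near $r$ interior points. A function is then easier to approximate if a certain derivative vanishes at each of these points. The minimizers achieve this by adding hidden sources.

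By unique continuation, no nonzero $K\in\cK$ has $\nabla\widetilde K\equiv0$ on $D$. We can therefore choose points $\zeta_l\in D$ and coordinate directions $\bm d_l$ such that
\[
\Lambda_l(H):=\bm d_l\cdot\nabla\widetilde H(\zeta_l),\qquad l=1,\dots,r,
\]
restrict to a basis of the dual of $\cK$. This is an open condition, so we may take the points distinct. For smooth $f$ of mean zero, define $K_f\in\cK$ by
\begin{equation}\label{eq:Kf}
\Lambda_l(u^*+K_f)=0,\qquad l=1,\dots,r .
\end{equation}
The values $\Lambda_l(u^*)$ can be prescribed freely. Hence the linear map $f\mapsto K_f$ is onto $\cK$, and its kernel has codimension $r$.

Fix $0<\alpha<1$ and put $t=(1-\alpha)/4$. Choose $\beta$ with
\begin{equation}\label{eq:exp}
\gamma:=\frac{\alpha+t}{1-t}<\beta<\alpha+2t<1 .
\end{equation}
This is possible because $(\alpha+2t)(1-t)-(\alpha+t)=t(1-\alpha-2t)>0$.

\begin{lemma}[A reparametrization]\label{lem:rough}
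There are deterministic $C^{2,\alpha}$ diffeomorphisms $\Psi$ of $\overline D$, arbitrarily close to the identity in $C^{2,\alpha}$ and equal to it outside an open set $B\Subset D$, with the following properties.
\begin{itemize}
\item[(a)] If $H$ is smooth in the interior of $\Gamma_1$ and $\Lambda_l(H)=0$ for all $l$, then $\widetilde H\circ\Psi\in H^{2+\beta}_{\rm loc}(D)$.
\item[(b)] Almost surely, for all large $M$ and all $K\in\cK$,
\[
\dist_{H^2(B)}\big(\widetilde K\circ\Psi,\ \cN_{M,\infty}+\R\big)\ge cM^{-\gamma/2}\|K\| .
\]
\end{itemize}
\end{lemma}

\begin{proof}
\textbf{Step 1: construction.}
Let $B\Subset D$ be a union of discs with disjoint closures centered at the $\zeta_l$. Put $h_k=2^{-k}$. For $k\ge k_0$, with $k_0$ large, let $\mathcal Q_{k,l}$ be the closed dyadic squares of side $h_k$ contained in $\{0<|\xi-\zeta_l|<h_k^t\}$. Their number is comparable to $h_k^{-2(1-t)}$. Fix $0\ne\phi\in C_c^\infty((0,1)^2)$, and let $\phi_Q$ be its dilated and translated copy on $Q$. With independent uniform signs $\omega_Q$ and a small $\varrho>0$, set
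\[
S_{k,l}=h_k^{2+\alpha}\sum_{Q\in\mathcal Q_{k,l}}\omega_Q\phi_Q,\qquad
\Psi(\xi)=\xi+\varrho\sum_{l=1}^r\sum_{k\ge k_0}S_{k,l}(\xi)\,\bm d_l .
\]
We have $\|S_{k,l}\|_{C^m}\le Ch_k^{2+\alpha-m}$ for $m\le3$, and $\sum_k\min\{h_k^\alpha,xh_k^{\alpha-1}\}\le Cx^\alpha$ for $x>0$. Hence $\|\Psi-\mathrm{id}\|_{C^{2,\alpha}}\le C\varrho$ for all signs. For small $\varrho$, the map $\Psi$ is a $2$-Lipschitz diffeomorphism that fixes each $\zeta_l$ and is the identity outside $B$.

\step{Step 2: proof of (a), for all signs.}
The Hessian of $\widetilde H\circ\Psi$ is the sum of a $C^1$ term and
\[
\varrho\sum_{k,l}b_l\nabla^2S_{k,l},\qquad b_l=(\bm d_l\cdot\nabla\widetilde H)\circ\Psi .
\]
The function $b_l$ is $C^1$ and vanishes at $\zeta_l$. So $|b_l|\le Ch_k^t$ on the support of $S_{k,l}$, which has area $O(h_k^{2t})$. The $L^2$ and $H^1$ norms of $b_l\nabla^2S_{k,l}$ are therefore $O(h_k^{\alpha+2t})$ and $O(h_k^{\alpha+2t-1})$. By interpolation its $H^\beta$ norm is $O(h_k^{\alpha+2t-\beta})$, which is summable by \eqref{eq:exp}.

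\step{Step 3: reduction of (b) to a vector of signs.}
Fix the features, let $\mathcal W=\cN_{M,\infty}+\R$, and fix $K\in\cK$ with $\|K\|=1$. Since the $\Lambda_l$ form a basis, there is an $l$ such that $|\bm d_l\cdot\nabla\widetilde K|\ge c$ on a disc about $\zeta_l$. The constant and the radius do not depend on $K$. Take the least $k$ with $N:=|\mathcal Q_{k,l}|\ge48(M+1)$. Then $h_k^{-2(1-t)}$ is comparable to $M$.

Condition on all signs except the vector $\omega=(\omega_Q)_{Q\in\mathcal Q_{k,l}}$. These squares have disjoint interiors and each sign takes two values. Consequently,
\[
\widetilde K\circ\Psi=F_0+\sum_{Q\in\mathcal Q_{k,l}}\omega_QF_Q ,
\]
where $F_0$ and $F_Q$ do not depend on $\omega$, and $F_Q\in C_c^2(\operatorname{int}Q)$ is half the difference of the two possible functions on $Q$. For $\xi\in Q$, the two values of $\Psi(\xi)$ lie within $2h_k^t$ of $\zeta_l$ and differ by $2\varrho h_k^{2+\alpha}\phi_Q(\xi)\bm d_l$. For large $M$, the mean value theorem gives $|F_Q|\ge ch_k^{2+\alpha}|\phi_Q|$. Two applications of Poincar\'e's inequality yield
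\[
\|F_Q\|_{H^2}\ge ch_k^{-2}\|F_Q\|_{L^2}\ge ch_k^{1+\alpha}.
\]
The $F_Q$ are orthogonal in $H^2(B)$. Projecting onto their span, we obtain
\begin{equation}\label{eq:proj}
\dist_{H^2(B)}(\widetilde K\circ\Psi,\mathcal W)\ge ch_k^{1+\alpha}\dist(\omega,E),
\end{equation}
where $E\subset\R^N$ consists of the coefficient vectors of the projections of $\mathcal W-F_0$. It is an affine space of dimension at most $M+1$ that does not depend on $\omega$.

\step{Step 4: a counting argument.}
Random sign vectors are far from any fixed subspace of low dimension (see \cite{TV}). The following elementary version suffices. The part of $E$ in the ball of radius $2\sqrt N$ is covered by $17^{M+1}$ balls of radius $\sqrt N/4$. If $\dist(\omega,E)\le\sqrt N/4$, then $\omega$ is within $\sqrt N/2$ of one of their centers. It then differs from the sign pattern of that center in at most $N/4$ places. By Hoeffding's inequality,
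\[
\mathbb P\big(\dist(\omega,E)\le\sqrt N/4\big)\le17^{M+1}e^{-N/8}\le e^{-3M}.
\]
Outside this event, the right side of \eqref{eq:proj} is at least $ch_k^{\alpha+t}\ge cM^{-\gamma/2}$.

Apply this to an $M^{-1}$-net of the unit sphere of $\cK$ with $O(M^r)$ elements. Since $\|\widetilde K\circ\Psi\|_{H^2(B)}\le C\|K\|$ and $M^{-1}=o(M^{-\gamma/2})$, the bound extends to all $K$. By the Borel--Cantelli lemma, for every fixed feature sequence it holds for almost all signs and all large $M$. By Fubini's theorem, almost every choice of signs satisfies (b). We fix one such choice.
\end{proof}

Replacing $X_1$ by $X_1\circ\Psi$ leaves the surface, the equation, the patches and the interface terms unchanged.

\begin{theorem}[Convergence to a wrong solution]\label{thm:wrong}
Consider a smooth atlas with $|\cU|\ge2$, let $0<\alpha<1$, and replace $X_1$ by the $C^{2,\alpha}$ chart $X_1\circ\Psi$. Let $u_M$ be the least-squares solution with equal widths and any radius $R\in[R_M,\infty]$. Almost surely, for every $f\in C^\infty(\Gamma)$ of mean zero,
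\[
\cJ(u_M)=O(M^{-\beta}),\qquad\|u_M-(u^*+K_f)\|=O\big(M^{-(\beta-\gamma)/2}\big),
\]
where $K_f$ is given by \eqref{eq:Kf}. In particular, $u_M\to u^*$ only for $f$ in a subspace of codimension $|\cU|-1$.
\end{theorem}

\begin{proof}
By \eqref{eq:Kf} and Lemma~\ref{lem:rough}(a), Lemma~\ref{lem:comp} applies with $K=K_f$. It provides admissible networks $v_M$, so $\cJ(u_M)\le\cJ(v_M)\le CM^{-\beta}$. The mean-zero function $z=u_M-\Pi v_M$ therefore satisfies $\tn z\le CM^{-\beta/2}$. Its pullback by $X_1\circ\Psi$ lies in $\cN_{M,\infty}+\R$. Lemma~\ref{lem:rough}(b) and the interior estimate in \eqref{eq:stab} give
\[
cM^{-\gamma/2}\|\cP z\|\le\|(z-\cP z)\circ X_1\circ\Psi\|_{H^2(B)}\le CM^{-\beta/2}.
\]
By \eqref{eq:stab} again, $\|z\|\le\|\cP z\|+C\tn z\le CM^{-(\beta-\gamma)/2}$. It remains to add the bound on $\|\Pi v_M-u^*-K_f\|$ from Lemma~\ref{lem:comp}. The events used do not depend on $f$.
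\end{proof}

\begin{remark}[Sharpness]
In Theorem~\ref{thm:wrong}, the pullbacks of $u^*$ belong to $H^s(D)$ for every $s<2+\alpha$. Hence the threshold $3$ in Theorem~\ref{thm:conv} cannot be lowered. In particular, the regularity $H^{5/2+\varepsilon}$ used for approximation in \cite{SW1} does not suffice for convergence. The conditional theorem of that paper is not contradicted. Its inverse estimate, with a bounded constant, would control $q_p$ by the loss, which Theorem~\ref{thm:limits} excludes when $|\cU|\ge2$.
\end{remark}

\subsection{A wrong limit for smooth charts}

No rough chart is needed if one patch is refined more slowly than the others. The hidden sources can then screen the true source from that patch.

\begin{theorem}[Screening]\label{thm:screen}
Let the atlas be smooth, and let $0\ne K\in\cK$ have no pole on $\Gamma_1$. Choose $\chi\in C^\infty(\Gamma)$ equal to $0$ near the poles and to $1$ near $\Gamma_1$, and put $f=\Delta_\Gamma(\chi K)\in C^\infty(\Gamma)$. Let $R=\infty$ and $\bm M=(M_1,M,\dots,M)$. Almost surely, for every fixed $M_1$,
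\[
u_{\bm M}\to u^*+K=\Pi\big((1-\chi)K\big)\quad\text{in }L^2(\Gamma)\quad\text{as }M\to\infty .
\]
The same holds along a deterministic sequence $M_1=M_1(M)\to\infty$.
\end{theorem}

\begin{proof}
\textbf{Step 1: the minimal loss tends to zero.}
Here $u^*=-\Pi(\chi K)$, so $\cJ(K_\varepsilon-\chi K)\le C\varepsilon$. On $\Gamma_1$, the function $K_\varepsilon-\chi K=K_\varepsilon-K$ is $O(\varepsilon)$ in $C^2$. Replacing it by zero there keeps the loss $O(\varepsilon)$. On the other patches, approximate it by Lemma~\ref{lem:approx}(a). Letting $M\to\infty$ and then $\varepsilon\to0$ shows that $\cJ(u_{\bm M})\to0$.

\step{Step 2: identification of the limit.}
Let $\mathcal W\subset L^2(D)$ be finite-dimensional and let $g\ne0$ be orthogonal to it. The analytic function $\theta\mapsto\int_Dg\psi_\theta$ is not identically zero, since otherwise all moments of $g$ would vanish, as in Step~2 of Lemma~\ref{lem:poly}. Thus a random feature lies in $\mathcal W$ with probability zero. By induction, the features on patch $1$ are almost surely linearly independent modulo $\{\widetilde H:H\in\cK\}+\R$. Together with unique continuation, this shows that
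\[
H\mapsto\dist_{L^2(D)}(\widetilde H,\cN_{M_1,\infty}+\R)
\]
is a norm on $\cK$.

By Step~1 and Theorem~\ref{thm:stab}, there are $H_M\in\cK$ with $\|u_{\bm M}-u^*-K-H_M\|\to0$. Since $u^*+K$ is constant on $\Gamma_1$, the above norm of $H_M$ tends to zero. Hence $H_M\to0$, which is the first claim.

\step{Step 3: a diagonal sequence.}
Choose increasing integers $n_m$ such that, for $M_1=m$, the probability that $\|u_{\bm M}-u^*-K\|>1/m$ for some $M\ge n_m$ is at most $2^{-m}$. Set $M_1(M)=m$ for $n_m\le M<n_{m+1}$ and apply the Borel--Cantelli lemma.
\end{proof}

A patch contains only four vertices. By Theorem~\ref{thm:top}, a suitable $K$ therefore exists on every atlas of a sphere under the parametric rule.

\begin{remark}[Collocation]\label{rem:coll}
Fix the data, the widths and the features. The empirical loss of \cite{SW1} is a quadratic function on a finite-dimensional mean-zero trial space. As all sample sizes grow, its coefficients converge almost surely to those of $\cJ$, which is strictly convex there. So the empirical minimizers converge to $u_{\bm M}$. The limits in this section thus persist for collocation with sample sizes that grow sufficiently fast with the widths.
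\end{remark}

\section{Examples}\label{sec:ex}

\begin{example}[The cubed sphere]
Project the six faces of a cube radially onto the unit sphere. Under \eqref{eq:par}, all eight vertices are unbalanced. Since $G_p(x)=-\frac1{4\pi}\log(1-x\cdot p)+\mathrm{const}$, the seven-dimensional space $\cK$ is spanned by
\[
\log\frac{1-x\cdot p'}{1-x\cdot p},\qquad p,p'\text{ vertices}.
\]
For $f=0$ and any $\delta>0$, each of these functions is a limit of networks with loss $O(M^{-1+\delta})$, although the true solution is zero.

Now let $i(e)$ be either of the two faces at each edge. \emph{Exactly two of these $2^{12}$ choices give a stable loss.} Indeed, all angles are $2\pi/3$. By \eqref{eq:cot}, a vertex is balanced exactly when the three selected faces all follow their edges counterclockwise, or all precede them. A face that follows an edge at one endpoint precedes it at the other, so adjacent balanced vertices have opposite types. The graph of the cube is bipartite and remains connected when a vertex is removed. Seven balanced vertices therefore force one of the two alternating patterns, and both patterns balance all eight. By Theorem~\ref{thm:top}, neither comes from a numbering of the faces.
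\end{example}

\begin{example}[The torus of revolution]
The only experiment in \cite{SW1} that uses interface penalties is posed on a torus in its standard angular coordinates. These are orthogonal, so the parametric normal is a multiple of the conormal and $\kappa_e\equiv0$. No vertex term arises, and this benchmark cannot reveal the effect.
\end{example}

\begin{example}[Inexact conormals]
For the conormal loss of \cite{SW2} we have $\cU=\emptyset$, and Theorem~\ref{thm:stab} gives stability in $H^\sigma(\Gamma)$ for every $\sigma<1/2$. Tilt the matching field on a single edge by an arbitrarily small constant angle. Both endpoints become unbalanced, so $\dim\cK=1$. Stability that is uniform in the width is therefore lost under arbitrarily small errors in the conormal.
\end{example}

\section{Summary}\label{sec:sum}

Interface conditions that are equivalent when imposed exactly need not be equivalent when penalized in $L^2$. For patchwise RaNN methods on closed surfaces, the difference is a finite-dimensional space of point-source potentials, determined by the angles at the vertices. Under the parametric rule this space is nontrivial on every conforming quadrilateral atlas of a sphere. With equal widths and coefficient radius $e^{\sqrt M}$, the method still converges above regularity $H^3$, while below $H^3$ it can converge to a wrong function. Conormal matching, or one extra row per vertex, removes the defect.

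The counterexamples use either a chart of finite smoothness or unequal widths. For radius $e^{\sqrt M}$, Theorem~\ref{thm:conv} rules out a counterexample with smooth charts, smooth data and equal widths. We have not decided the endpoint $s=3$, nor whether rough data alone can cause failure on a smooth atlas with equal widths.

\end{document}
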